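# Optimal random rates under $L_p$ loss, $1\le p<\infty$, in tensor product space ANOVA models

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In a tensor product space ANOVA (TPS-ANOVA) model, discarding high order interactions improves the $L_2$ rate of convergence by a power of a logarithm (Lin [16]). One would like to gain this factor when the interactions are absent, and also to learn from the data that it has been gained. Hoffmann and Lepski [13], abbreviated HL, express the second requirement through a random normalizing factor (RNF). This is a statistic that bounds the order of the error throughout the full model and is small on a submodel with probability $1-\alpha$. Brown and Lin [4], abbreviated BL, showed that in the TPS setting the best RNF is *fully adaptive*: on a submodel it has the order of the minimax rate of that submodel. Their result concerns $L_2$ loss, a Hilbert ball and a fixed $\alpha$.

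We determine the order of the best RNF, with all logarithmic factors, for every loss $L_p$ with $1\le p<\infty$, for mixed smoothness $m$ measured in any $L_q$ with $1<q<\infty$, and for every $\alpha\le 1/10$, however small. We work in white noise of level $\varepsilon$. The dimension is fixed, the smoothness ball is known, and $m$ satisfies the embedding condition (3) below. One procedure is optimal for all such $\alpha$ and all nonconstant ANOVA submodels at once. It follows that full adaptation holds in all these cases when $\alpha$ is fixed or a power of $\varepsilon$. We also find exactly how small $\alpha$ may be before full adaptation fails.

Adaptive confidence balls in $L_2$ were developed further by Baraud [2], Cai and Low [6], Robins and van der Vaart [18] and Bull and Nickl [5]. Ingster and Suslina [14] treat $L_2$ estimation and detection in tensor product spaces. The case $p=q=2$ of our theorem is within reach of the chi-square methods of these papers. For $L_p$ confidence balls, the closest work we know is Carpentier [8], on adaptation to smoothness in one variable. Hyperbolic wavelet thresholding is studied by Autin, Claeskens and Freyermuth [1] and by Benhaddou and Liu [3], who obtain $L_p$ rates that are optimal up to logarithms. Our problem requires the exact logarithms, since the rates of different submodels differ by nothing else.

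**2. Rates of convergence.** We observe a function $f$ on $[0,1]^d$ in Gaussian white noise of level $\varepsilon$. Take a periodized Daubechies basis of class $C^1$, consisting of the constant and of wavelets $\psi_I$ indexed by the dyadic intervals of $[0,1)$. For a nonempty $A\subset\{1,\dots,d\}$ and a dyadic rectangle $R=\prod_{i\in A}I_i$, put $\psi_R(x)=\prod_{i\in A}\psi_{I_i}(x_i)$. The functional ANOVA decomposition is $f=\sum_A f_A$, where $f_\emptyset$ is constant and the other effects have the form $f_A=\sum_R c_R\psi_R$. Define $\|f_\emptyset\|_{m,q}=|f_\emptyset|$ and

$$\|f_A\|_{m,q}=\Big\|\Big(\sum_R c_R^2\,|R|^{-2m-1}1_R\Big)^{1/2}\Big\|_q .\tag{1}$$

For sufficiently regular wavelets, this is the usual description of the periodic Sobolev norm of dominating mixed smoothness. We take (1) as the definition, and use only the Littlewood–Paley equivalence (see [11, 20])

$$\|f_A\|_p\asymp\|f_A\|_{0,p},\qquad 1<p<\infty.\tag{2}$$

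A *model* $\mathcal T$ is a collection of subsets of $\{1,\dots,d\}$. Its *order* is the largest cardinality of a member. Let

$$\Sigma(\mathcal T)=\Big\{f=\sum_{A\in\mathcal T}f_A:\ \sum_A\|f_A\|_{m,q}^2\le L^2\Big\}.$$

For $q=2$, enumerating the basis by levels turns this into the ellipsoid of BL, with weights of order $\prod_i(1+k_i)^{2m}$. Throughout we assume

$$1\le p<\infty,\qquad 1<q<\infty,\qquad m>\max\Big\{0,\ \frac1q-\frac1{\max(p,2)}\Big\}.\tag{3}$$

Write $\ell=\log(1/\varepsilon)$ and $\nu=2m+1$, and put

$$p_1=\frac{4m+1}{m+1/q},\qquad p^*=\nu q,\qquad \gamma=\frac{m-1/q+1/p}{m-1/q+1/2},\qquad \zeta=\min\Big\{\frac m{4m+1},\ \frac{p^*-p}{p(p^*-2)}\Big\}.$$

Condition (3) gives $2<p_1<p^*$. The first term in $\zeta$ is the minimum exactly when $p\le p_1$. For integers $s,t\ge1$ and for $u\ge0$, define

$$\varphi_s=\begin{cases}(\varepsilon^2\ell^{\,s-1})^{m/\nu},&p<p^*,\\ (\varepsilon^2\ell^{\max(s-1,1)})^{m/\nu},&p=p^*,\\ (\varepsilon^2\ell)^{\gamma/2},&p>p^*,\end{cases}$$

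$$\rho_t(u)=\begin{cases}\max\big\{\varphi_1,\ \varphi_t\min(1,\varepsilon^2u/\varphi_t^2)^{\zeta}\big\},&p<p^*,\\ \max\big\{\varphi_1,\ [\varepsilon^2\min(\ell,\log(2+u))^{t-1}]^{m/\nu}\big\},&p=p^*,\\ \varphi_1,&p>p^*.\end{cases}$$

For small $\varepsilon$, the function $\rho_t(u)$ is nondecreasing in $t$ and $u$, and $\varepsilon\le\varphi_1\le\rho_t(u)\le\varphi_t$. Multiplying $u$ by a constant does not change its order.

**THEOREM.** *Assume (3). Fix $r\ge1$ and a model $\mathcal T$ of order $t\ge1$. There are constants $c,C,\varepsilon_0>0$ and, for $\varepsilon\le\varepsilon_0$, an estimator $\hat f$ and a statistic $\hat\rho\in(0,\varphi_t]$ such that*

$$\sup_{f\in\Sigma(\mathcal T)}\mathbb E_f\big(\|\hat f-f\|_p/\hat\rho\big)^r\le C.\tag{4}$$

*Moreover, the following holds for every $\mathcal S\subset\mathcal T$ of order $s\ge1$ and every $\alpha\in(0,1/10]$, with*

$$z_\varepsilon=\max\{\varphi_s,\ \rho_t(\log(1/\alpha))\}.$$

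(i) $\sup_{f\in\Sigma(\mathcal S)}\mathbb P_f(\hat\rho>Cz_\varepsilon)\le\alpha$.

(ii) *Every pair $(\tilde f,\tilde\rho)$ with $\sup_{f\in\Sigma(\mathcal T)}\mathbb P_f(\|\tilde f-f\|_p>\tilde\rho)\le1/20$ satisfies $\sup_{f\in\Sigma(\mathcal S)}\mathbb P_f(\tilde\rho>cz_\varepsilon)>\alpha$.*

*Neither the constants nor $(\hat f,\hat\rho)$ depend on $\alpha$ or $\mathcal S$.*

By Markov's inequality, (ii) applies to a constant multiple of any RNF with bounded normalized risk. Thus $\hat\rho$ is optimal in the sense of HL, and $z_\varepsilon$ is also the optimal order of the radius of a 95% confidence ball. Taking $\mathcal S=\mathcal T$ shows that $\varphi_t$ is the minimax rate of a model of order $t$. The result of BL is contained in the case $p=q=r=2$ with $\alpha$ fixed.

Comparing $z_\varepsilon$ with $\varphi_s$ gives the exact range of full adaptation.

**COROLLARY.** *Assume (3), and let $1\le s<t$ and $\alpha=\alpha_\varepsilon\le1/10$. If $p<p^*$, full adaptation is possible if and only if*

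$$\log(1/\alpha)=O\Big(\varepsilon^{-2/\nu}\,\ell^{\,(m/\nu)[2(t-1)-(t-s)/\zeta]}\Big).$$

*If $p=p^*$ and $t\ge3$, it is possible if and only if*

$$\log\log(1/\alpha)=O\big(\ell^{\max(s-1,1)/(t-1)}\big).$$

*In the remaining cases $\varphi_s=\varphi_t$, and it is always possible.*

For example, when $m=q=2$, the $L_2$ answer persists up to $p=3.6$. The admissible range of $\alpha$ then shrinks as $p$ increases to $10$. For $p>10$ the order of interaction does not affect the rate at all.

**3. Estimation in the functional ANOVA decomposition.** We treat each effect separately. The RNF will be a function of the distance from the data to a set on which pure noise is concentrated. Below, $\varepsilon$ is sufficiently small, and the constants in $\lesssim$ and $\asymp$ depend only on $d,m,p,q,L,r$ and the wavelet. In the upper bound we may assume $p\ge2$, because the rates are the same for all $p\le p_1$.

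**PROPOSITION.** *Let $|A|=j\ge1$. There are an estimator $\hat f_A$ and a statistic $\hat u_A\ge0$ such that*

(a) *$\mathbb P_f(\hat u_A>2x)\le e^{-x}$ for all $x>0$ when $f_A=0$;*

(b) *$\mathbb E_f\big(\|\hat f_A-f_A\|_p/\rho_j(\hat u_A)\big)^r\lesssim1$ when $\|f_A\|_{m,q}\le L$.*

The upper bound follows from this. Estimate $f_\emptyset$ by its observed coefficient, and put

$$\hat f=\sum_{A\in\mathcal T}\hat f_A,\qquad \hat\rho=\max_{\emptyset\ne A\in\mathcal T}\rho_{|A|}(\hat u_A).$$

Then (b) gives (4). The terms of the maximum with $A\in\mathcal S$ are at most $\varphi_s$. If $f\in\Sigma(\mathcal S)$, then by (a), with probability at least $1-\alpha$, all other terms are at most $\rho_t(2\log(2^d/\alpha))$. This gives (i).

To prove the proposition, let $\mathcal D_n$ be the set of dyadic rectangles of measure $2^{-n}$ in $[0,1)^A$. They come in $D_n=\binom{n+j-1}{j-1}$ shapes, and the rectangles of one shape partition the cube. Write $f_A=\varepsilon\sum_R\theta_R\psi_R$, so that we observe $Y_R=\theta_R+\xi_R$ with independent standard normal $\xi_R$. Put

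$$S_n(\theta)=\sum_{R\in\mathcal D_n}\theta_R^21_R,\qquad \|\theta\|_{m,q}^2=\Big\|\sum_n2^{n\nu}S_n(\theta)\Big\|_{q/2},\qquad \|\theta\|_{0,p}^2=\Big\|\sum_n2^nS_n(\theta)\Big\|_{p/2}.$$

A function $g$ that is constant on the rectangles of one shape satisfies $\|g\|_p\le2^{n(1/q-1/p)_+}\|g\|_q$. Hence level $n$ of $f_A$ has $L_p$ norm $\lesssim D_n2^{-n(m-(1/q-1/p)_+)}$. By (3), $\|f_A\|_p\lesssim1$, and there is an integer $J\asymp\ell$ such that the levels $n>J$ contribute $O(\varepsilon)$. We estimate them by zero and retain only $n\le J$ from now on. Set $D=\ell^{\,j-1}$, so that $D_n\lesssim D$. Operations on vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

*3.1. Inequalities in the tensor product space.* On $\mathcal D_n$ define the symmetric matrix $W_{RR'}=2^n|R\cap R'|$. For a vector $a\ge0$ indexed by $\mathcal D_n$, write $S[a]=\sum a_R1_R$. Then

$$\int S[a]=2^{-n}\sum_Ra_R,\qquad \int S[a]^2=2^{-n}\sum_Ra_R(Wa)_R.\tag{5}$$

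Identify a shape with its vector of side exponents. If the shapes of $R$ and $R'$ are at $\ell_1$ distance $2i$, then $W_{RR'}\in\{0,2^{-i}\}$. The entries of row $R$ sum to one over each shape, and at most $(2i+1)^{j-1}$ shapes are within distance $2i$ of that of $R$.

For an integer $\Delta\ge0$, let $W^\Delta$ retain the entries of $W$ that are at most $2^{-\Delta}$, and let $N^\Delta=W-W^\Delta$. Then

$$\sum_{R'}W_{RR'}=D_n,\qquad \sum_{R'}N^\Delta_{RR'}\le(2\Delta)^{j-1},\qquad \sum_{R'}(W^\Delta_{RR'})^2\lesssim2^{-\Delta/2}.\tag{6}$$

Also $W^0=W$, the diagonal of $W^\Delta$ vanishes for $\Delta\ge1$, and $W^\Delta=0$ for $\Delta>n$.

Define the Carleson constant

$$\mathcal C(a)=\max_{\emptyset\ne\mathcal R\subset\mathcal D_n}\frac{\sum_{R\in\mathcal R}a_R|R|}{|\bigcup_{R\in\mathcal R}R|}$$

and the norm $\|\theta\|_*=\max_n\mathcal C\big((\theta_R^2)_{R\in\mathcal D_n}\big)^{1/2}$. This condition and the level set decomposition in Lemma 2 come from the product Hardy space theory of Chang and Fefferman [9]. Let $Mg(x)$ be the supremum of the averages $\operatorname{av}_R|g|$ over dyadic rectangles containing $x$. By Doob's inequality in each variable, $M$ is bounded on $L_k$ for $1<k\le\infty$.

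**LEMMA 1.** *For nonzero $a\ge0$ we have $\mathcal C(a)\le\max_{R:\,a_R>0}(Wa)_R$. For each fixed $k>1$,*

$$\int S[a]^k\lesssim\mathcal C(a)^{k-1}\int S[a].$$

*Proof.* Let $S=S[a1_{\mathcal R}]$. By Cauchy–Schwarz and (5),

$$\Big(\int S\Big)^2\le\Big|\bigcup_{\mathcal R}R\Big|\int S^2\le\Big|\bigcup_{\mathcal R}R\Big|\,\max_{a_R>0}(Wa)_R\int S .$$

This proves the first claim. For the second, let $k'$ be conjugate to $k$, and let $g\ge0$. Rectangles with $\operatorname{av}_Rg>\lambda$ lie in $\{Mg>\lambda\}$. Integration in $\lambda$ gives

$$\sum_Ra_R|R|(\operatorname{av}_Rg)^{k'}\le\mathcal C(a)\int(Mg)^{k'}.$$

By Hölder's inequality, $\int gS[a]\lesssim(\int S[a])^{1/k}\mathcal C(a)^{1/k'}\|g\|_{k'}$. Duality completes the proof. ∎

**LEMMA 2.** *We have*

$$\|\theta\|_{0,p^*}\lesssim\|\theta\|_{m,q}^{1/\nu}\|\theta\|_*^{2m/\nu},\qquad \|\theta\|_{0,p}\lesssim\|\theta\|_{m,q}^{1-\gamma}\max_R|\theta_R|^\gamma\quad(p>p^*).$$

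*Proof.* For the first inequality, let $\|\theta\|_*=1$. Put $G^2=\sum_n2^{n\nu}S_n(\theta)$ and $\Omega_i=\{G^2>2^{i\nu}\}$ for $i\in\mathbb Z$. Assign each $R$ with $\theta_R\ne0$ to the class $\mathcal R_i$, where $i$ is the largest integer with $|R\cap\Omega_i|>|R|/2$. The members of $\mathcal R_i$ lie in $\widetilde\Omega_i=\{M1_{\Omega_i}>1/2\}$. These sets decrease in $i$, and $|\widetilde\Omega_i|\lesssim|\Omega_i|$.

For $\mathcal R\subset\mathcal R_i\cap\mathcal D_n$,

$$\sum_{\mathcal R}\theta_R^2|R|\le2\sum_{\mathcal R}\theta_R^2|R\setminus\Omega_{i+1}|\le2\cdot2^{(i+1-n)\nu}\Big|\bigcup_{\mathcal R}R\Big|.$$

So the Carleson constant of $\theta^21_{\mathcal R_i\cap\mathcal D_n}$ is $\lesssim\min(1,2^{(i-n)\nu})$. By Lemma 1, the function $F_i=\sum_{\mathcal R_i}\theta_R^2|R|^{-1}1_R$ satisfies

$$\|F_i\|_{p^*}\lesssim|\Omega_i|^{1/p^*}\sum_n2^n\min(1,2^{(i-n)\nu})\lesssim2^i|\Omega_i|^{1/p^*}.$$

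Off $\widetilde\Omega_k$, the sum $F=\sum_iF_i$ equals $\sum_{i<k}F_i$. Markov's inequality and then Young's convolution inequality give

$$\begin{aligned}\int F^{p^*/2}&\lesssim\sum_k2^{kp^*/2}|\{F>2^k\}|\\ &\lesssim\sum_k2^{kp^*/2}|\Omega_k|+\sum_k\Big(\sum_{i<k}2^{(i-k)/2}\,2^{i/2}|\Omega_i|^{1/p^*}\Big)^{p^*}\\ &\lesssim\sum_k2^{k\nu q/2}|\Omega_k|\lesssim\int G^q.\end{aligned}$$

This is the first inequality.

For the second, let $\max|\theta_R|=1$. Since $p>p^*$, we have $0<\gamma<2m/\nu$, and

$$\delta:=m(1-\gamma)-\gamma/2=(1-\gamma)/q-1/p\in(0,1).$$

On $R\in\mathcal D_n$ we have $2^{n/2}|\theta_R|\le\min(2^{n/2},2^{-nm}G)\le2^{-n\delta}G^{1-\gamma}$. Averaging over $R$ and summing,

$$\sum_{R\ni x}|\theta_R||R|^{-1/2}\lesssim\int G(y)^{1-\gamma}\prod_{i\in A}|x_i-y_i|^{\delta-1}\,dy.$$

By the Hardy–Littlewood–Sobolev inequality [19], the kernel $|x-y|^{\delta-1}$ maps $L_a$ to $L_p$ when $1<a<p<\infty$ and $1/a-1/p=\delta$. Minkowski's inequality extends this to the product kernel. Take $a=q/(1-\gamma)$. ∎

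*3.2. The distance to pure noise.* We use two forms of Gaussian concentration [15]. If $F$ is 1-Lipschitz, then $\operatorname{Var}F(\xi)\le1$ and $\mathbb P(|F(\xi)-\mathbb EF(\xi)|>x)\le2e^{-x^2/2}$. If $\mathbb P(\xi\in B)\ge1/2$, then $\mathbb P(\operatorname{dist}(\xi,B)>x)\le e^{-x^2/2}$.

Put $\bar y=\min(|y|,\sqrt\ell)$, $\kappa(y)=\bar y^2-\mathbb E\bar\xi_R^2$ and $v_R=\mathbb E_\theta\kappa(Y_R)$. Then

$$\min(\theta_R^2,\ell)/8\le v_R\le\ell.\tag{7}$$

Indeed, $v_R$ is an even function of $\theta_R$, nondecreasing on $[0,\infty)$. If $\phi$ is the normal density, its derivative is

$$2\theta_R\,\mathbb P(|Y_R|\le\sqrt\ell)-2\{\phi(\sqrt\ell-\theta_R)-\phi(\sqrt\ell+\theta_R)\},$$

which is at least $\theta_R$ on $[0,\sqrt\ell/2]$.

For every $n\le J$, every $R\in\mathcal D_n$ and all integers $0\le\Delta,w\le J+1$, consider the following functions of the level $n$ coordinates of $y$:

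$$y_R,\qquad (N^\Delta y^2)_R^{1/2},\qquad V_w(y)=\|(|y|-w)_+\|,\qquad T_R^\Delta(y)=(W^\Delta\kappa(y))_R,$$

$$\Psi^\Delta(y)=\sum_{R\in\mathcal D_n}\kappa(y_R)\min\{T_R^\Delta(y),K_1D\},\qquad \Gamma^\Delta(y)=\sum_{R\in\mathcal D_n}\bar y_R^2\,T_R^\Delta(y)^2.$$

The constant $K_1$ is chosen below. In view of (5), $\Psi^\Delta$ measures how much signal coefficients of very different shapes overlap.

The first three functions are 1-Lipschitz. By (6), $T_R^\Delta$ is $O(\sqrt\ell)$-Lipschitz. The partial derivatives of the last two are bounded by a power of $\ell$, so their Lipschitz constants are at most $2^{n/2}$ times a power of $\ell$. Define the closed set

$$B_\theta=\{y:\ |F(y)-\mathbb E_\theta F(Y)|\le K\sqrt\ell\,\operatorname{Lip}(F)\ \text{ for all these }F\}.$$

The number of functions is at most a power of $1/\varepsilon$. We can therefore fix $K$, independently of $K_1$, so that

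$$\mathbb P_\theta(Y\notin B_\theta)\le\varepsilon^r\quad\text{for all }\theta.\tag{8}$$

The deviation allowed in $B_\theta$ is at most $C_1\ell$ for $T_R^\Delta$, with $C_1$ independent of $K_1$. It is at most $2^{n/2}\ell^{C_2}$ for $\Psi^\Delta$ and $\Gamma^\Delta$, where we take $C_2\ge1$. By (6), every $\eta\in B_0$ satisfies

$$|\eta_R|\le K\sqrt\ell,\quad |T_R^\Delta(\eta)|\le C_1\ell,\quad (N^\Delta\eta^2)_R\lesssim\Delta^{j-1}+\ell,\quad (W\eta^2)_R\lesssim D+\ell.\tag{9}$$

We now set

$$\hat u=\hat u_A=\operatorname{dist}(Y,B_0)^2.$$

Part (a) of the proposition follows from (8) and concentration. Write $Y=\eta+h$, with $\eta\in B_0$ and $\|h\|^2=\hat u$, and let $h_n$ be the level $n$ part of $h$. The next lemma is the main step. It shows that a small distance forces the square function of the signal to be small.

**LEMMA 3.** *Let $j\ge2$, fix $k\ge2$, and take $K_1$ sufficiently large. Put*

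$$u_n=\|h_n\|^2+2^{n/2}\ell^{C_2},\qquad b_n^2=2^{-n}Du_n.$$

*If $Y\in B_\theta$, there are functions $P_n,Q_n\ge0$ with*

$$\min\{S_n(\theta),D\}\le P_n+Q_n,\qquad \|P_n\|_k\lesssim1,\qquad \|Q_n\|_2\lesssim b_n.$$

*Proof.* Work on one level, and write $b=b_n$ and $h=h_n$. Note that $D\ge\ell$. We may assume $b<D$, since otherwise $Q_n=D$ suffices. Let $\Delta=1+\lceil4\max(0,\log_2(1/b))\rceil$, so that $2^{-\Delta/2}\le b^2$.

*Step 1: overlaps between distant shapes.* We claim that

$$\sum_Rv_R\min\{(W^\Delta v)_R,D\}\lesssim2^nb^2.\tag{10}$$

This is trivial if $\Delta>n$. Otherwise, note that $X_R=T_R^\Delta(Y)-(W^\Delta v)_R$ is centered and independent of $Y_R$, and that

$$\min\{T_R^\Delta(Y),K_1D\}\ge\min\{(W^\Delta v)_R,D\}+X_R-(X_R-(K_1-1)D)_+.$$

The tails of $X_R$ are bounded by $2e^{-cx^2/\ell}$. For large $K_1$, the positive part above thus has mean at most $(\ell|\mathcal D_n|)^{-1}$. By (7), the left side of (10) is at most

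$$\mathbb E_\theta\Psi^\Delta+1\le\Psi^\Delta(Y)+2u_n.$$

It remains to bound $\Psi^\Delta(Y)$. By independence and (6), $\mathbb E_0\Psi^\Delta=0$ and $\mathbb E_0\Gamma^\Delta\lesssim2^{n-\Delta/2}D\le D^2u_n$. Hence

$$\Psi^\Delta(\eta)\le u_n,\qquad \Gamma^\Delta(\eta)\lesssim D^2u_n.$$

Put $e=\kappa(Y)-\kappa(\eta)$, $T=W^\Delta\kappa(\eta)$, $\omega=Wh^2$ and $g=\min(W^\Delta e,\ K_1D-T)$. By the symmetry of $W^\Delta$,

$$\Psi^\Delta(Y)-\Psi^\Delta(\eta)=2\langle e,T\rangle+\langle\kappa(\eta),g-W^\Delta e\rangle+\langle e,g\rangle.\tag{11}$$

We have $|e|\le2\bar\eta|h|+h^2$ and $e\ge-\eta^2$. By (9) and Cauchy–Schwarz,

$$|W^\Delta e|\lesssim\sqrt{D\omega}+\omega,\qquad W^\Delta e\ge-CD.$$

For $K_1\ge C_1+1$ we also have $D\le K_1D-T\le2K_1D$. Considering $\omega_R\le D$ and $\omega_R>D$ separately gives $|g|\lesssim\min(D,\sqrt{D\omega})$. If $g_R\ne(W^\Delta e)_R$, then $(W^\Delta e)_R>D$, which forces $\omega_R\gtrsim D$. Thus $|g-W^\Delta e|\lesssim\omega$. Finally, by (6) and (9),

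$$\langle1+\eta^2,\omega\rangle=\langle W(1+\eta^2),h^2\rangle\lesssim D\|h\|^2.$$

The three inner products in (11) therefore satisfy

$$\begin{aligned}|\langle e,T\rangle|&\le2\|h\|\,\Gamma^\Delta(\eta)^{1/2}+C_1\ell\|h\|^2\lesssim Du_n,\\ |\langle\kappa(\eta),g-W^\Delta e\rangle|&\lesssim\langle1+\eta^2,\omega\rangle\lesssim Du_n,\\ |\langle e,g\rangle|&\lesssim\sqrt D\,\|h\|\,\langle\eta^2,\omega\rangle^{1/2}+D\|h\|^2\lesssim Du_n.\end{aligned}$$

Since $Du_n=2^nb^2$, this proves (10).

*Step 2: sizes of the coefficients.* Let $c_w=\mathbb E(|\xi_R|-w)_+^2\le e^{-w^2/2}$. Since $Y\in B_\theta$ and $\eta\in B_0$,

$$\mathbb E_\theta V_w\le(|\mathcal D_n|c_w)^{1/2}+\|h\|+2K\sqrt\ell.$$

As $\operatorname{Var}V_w\le1$, it follows that

$$\sum_R\{\mathbb E_\theta(|Y_R|-w)_+^2-c_w\}\lesssim(2^nDc_wu_n)^{1/2}+u_n.$$

Each summand is nonnegative, because $(|y|-w)_+^2$ is even and convex. It equals $\theta_R^2$ when $w=0$. By Jensen's inequality it is at least $\theta_R^2/8$ when $w\ge2$ and $|\theta_R|\ge2w$. Thus

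$$\sum_{|\theta_R|\ge2w}\theta_R^2\lesssim2^n\big(be^{-w^2/4}+b^2/D\big),\qquad w=0,2,3,\dots,J+1.\tag{12}$$

Let $w_0$ be the least integer $w\ge2$ with $e^{-w^2/4}\le b/D$. Since $b\ge2^{-n/2}$, we have $w_0\lesssim\sqrt\ell$. Put $a_R=\theta_R^21\{|\theta_R|<2w_0\}$. By (7), $a\lesssim v$. For $w<w_0$, the first term on the right of (12) dominates. Summing over the ranges $|\theta_R|<4$ and $2w\le|\theta_R|<2w+2$, $2\le w<w_0$, gives

$$\sum_R(a_R+a_R^{k+1})\lesssim2^nb.\tag{13}$$

*Step 3: the decomposition.* The map $S\mapsto\min(S,D)$ is subadditive, so we may treat groups of coefficients separately. In each case $S$ denotes the contribution of the group to $S_n(\theta)$. Since $\min(S,D)^2\le DS$, a group can be assigned to $Q_n$ if either $\int S\lesssim b^2/D$ or $\int S^2\lesssim b^2$.

The group $|\theta_R|\ge2w_0$ satisfies the first condition by (12).

Among the other rectangles, consider those with $(Wa)_R\le2(W^\Delta a)_R$. By (10), the sum of $a_R\min\{(Wa)_R,D\}$ over them is $\lesssim2^nb^2$. By (5), those with $(Wa)_R>D$ satisfy the first condition, and the rest satisfy the second.

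The remaining rectangles have $(Wa)_R<2(N^\Delta a)_R$. For those with $(Wa)_R\le1$, Lemma 1 and (13) give $\int S^k\lesssim b$. For those with $2^{i-1}<(Wa)_R\le2^i$, $i\ge1$, Lemma 1 gives

$$\int S^k\lesssim2^{i(k-1)}2^{-n}\sum_{\text{group}}a_R\lesssim2^{-i}2^{-n}\sum_Ra_R(N^\Delta a)_R^k\lesssim2^{-i}\Delta^{k(j-1)}b.$$

The last step uses Hölder's inequality, (13), and the bound $(2\Delta)^{j-1}$ on the $\ell_{k+1}$ operator norm of $N^\Delta$, which follows from (6) and symmetry. Summing over $i$, the remaining rectangles contribute a function with $L_k$ norm $\lesssim\Delta^{j-1}b^{1/k}$. If $b\le1$, this is bounded, and we take the function as $P_n$. If $b>1$, then $\Delta=1$ and its $L_2$ norm is $\lesssim b$, so we add it to $Q_n$ and take $P_n=0$. ∎

*3.3. The upper bound for $p<p^*$.* At each point $x$ we threshold, as one block, all coefficients of level $n$ whose rectangles contain $x$. We then average the decisions over $x$. This adapts overlapping block thresholding (Cai and Silverman [7]) and level dependent thresholds (Delyon and Juditsky [10]) to the tensor product geometry. Let $n_0=\lfloor\log_2\varepsilon^{-2/\nu}\rfloor$ and, for a large constant $K_2$, put

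$$\lambda_n=K_2\{D_n+(n-n_0)_+\},\qquad \hat\theta_R=Y_R\,\frac{|R\cap\{S_n(Y)>\lambda_n\}|}{|R|}\quad(R\in\mathcal D_n).$$

Here and in the next subsection, $\hat f_A=\varepsilon\sum\hat\theta_R\psi_R$.

We have $\hat\theta_R-\theta_R=\operatorname{av}_RE_R$, where $E_R=(Y_R1\{S_n(Y)>\lambda_n\}-\theta_R)1_R$. For $g\ge0$, Jensen's inequality gives

$$\int g\sum_R(\hat\theta_R-\theta_R)^2|R|^{-1}1_R\le\int(Mg)\sum_R|R|^{-1}E_R^2.$$

Since $p\ge2$, duality yields $\|\hat\theta-\theta\|_{0,p}^2\lesssim\|\sum_R|R|^{-1}E_R^2\|_{p/2}$.

Suppose $S_n(\xi)\le\lambda_n/4$ at a point. If the block is kept there, then $S_n(\theta)\ge\lambda_n/4$. If it is deleted, then $S_n(\theta)\le9\lambda_n/4$. At points where $S_n(\xi)>\lambda_n/4$, the squared error of the block is at most $9S_n(\xi)$. Hence

$$\sum_{R\in\mathcal D_n}E_R^2\lesssim\min\{S_n(\theta),\lambda_n\}+S_n(\xi)1\{S_n(\xi)>\lambda_n/4\}.$$

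At each point, $S_n(\xi)$ is chi-square with $D_n$ degrees of freedom. With $r'=\max(p,r)$ and $K_2$ large, the $r'$th moment of the last term is therefore

$$\lesssim2^{D_n/2}e^{-\lambda_n/32}\le4^{-r'(n-n_0)_+}.$$

Since $\varepsilon^22^{n_0}\asymp\varphi_1^2$, Minkowski's inequality and (2) give

$$\|\hat f_A-f_A\|_p\lesssim\beta+Z,\qquad \mathbb EZ^r\lesssim\varphi_1^r,\qquad \beta^2=\Big\|\varepsilon^2\sum_n2^n\min\{S_n(\theta),\lambda_n\}\Big\|_{p/2}.$$

The number $\beta$ is not random, and $\beta\lesssim1$. By (8) and $\rho_j\ge\varphi_1\ge\varepsilon$, part (b) will follow once we show that

$$\beta\lesssim\rho_j(\hat u)\quad\text{whenever }Y\in B_\theta.\tag{14}$$

Choose $\vartheta\in(1/\nu,1)$ and $k\ge2$ with $2\vartheta/q+1/k\le2/p$. This is possible because $p<\nu q$. We write

$$\min\{S_n(\theta),\lambda_n\}=P_n+Q_n,\qquad P_n,Q_n\ge0,$$

as follows. If $j\ge2$ and $n\le3n_0/2$, then $\lambda_n\lesssim D$. We take a constant multiple of the decomposition in Lemma 3 and decrease its terms to obtain equality. In all other cases we take $Q_n=0$, and note that $\lambda_n\lesssim(1+(n-n_0)_+)^j$. Thus

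$$\|P_n\|_k\lesssim(1+(n-n_0)_+)^j,\qquad Q_n\lesssim D,\qquad \sum_n2^n\int Q_n^2\lesssim D(\hat u+2^{4n_0/5}).\tag{15}$$

The function $H=\varepsilon^2\sum_n2^{n\nu}S_n(\theta)$ satisfies $\|H\|_{q/2}\le L^2$, so $\|P_n\|_{q/2}\lesssim2^{-(n-n_0)\nu}$. For $n>n_0$, Hölder's inequality gives $\|P_n\|_{p/2}\lesssim(n-n_0)^j2^{-(n-n_0)\nu\vartheta}$. For $n\le n_0$ we have $\|P_n\|_{p/2}\lesssim1$. Since $\nu\vartheta>1$,

$$\Big\|\varepsilon^2\sum_n2^nP_n\Big\|_{p/2}\lesssim\varphi_1^2.\tag{16}$$

Next put $F=\varepsilon^2\sum_n2^nQ_n$ and $U=\varepsilon^4\sum_n2^nQ_n^2$. Pointwise,

$$\varepsilon^22^nQ_n\lesssim\min\{2^{-2mn}H,\ 2^n\varepsilon^2D,\ 2^{n/2}U^{1/2}\}.$$

Combining the first bound with each of the other two and summing geometric series, we get

$$F\lesssim H^{1/\nu}(\varepsilon^2D)^{2m/\nu},\qquad F\lesssim H^{1/(4m+1)}U^{2m/(4m+1)}.$$

Let $\tau=\varepsilon^2(\hat u+2^{4n_0/5})/\varphi_j^2$. By (15), $\int U\lesssim\tau\varphi_j^{(4m+1)/m}$. Hölder's inequality now gives

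$$\|F\|_{p^*/2}^{1/2}\lesssim\varphi_j,\qquad \|F\|_{p_1/2}^{1/2}\lesssim\varphi_j\tau^{m/(4m+1)}.$$

For $p\le p_1$ we use monotonicity of the norms. For $p_1<p<p^*$ we interpolate, using the identity

$$\frac1{p_1}-\frac1{p^*}=\frac m{4m+1}\Big(1-\frac2{p^*}\Big).$$

In both cases $\|F\|_{p/2}^{1/2}\lesssim\varphi_j\min(1,\tau)^\zeta$. The term $2^{4n_0/5}$ in $\tau$ contributes at most $\varphi_j2^{-n_0\zeta/5}\lesssim\varphi_1$. Together with (16), this proves (14).

*3.4. The upper bound for $p\ge p^*$.* Let $\Theta=\{\theta:\varepsilon\|\theta\|_{m,q}\le L\}$, a compact set. We combine a minimum distance estimator with an interpolation inequality, a device due to Nemirovski [17]. For the change of regime at $p^*$ in one variable, see also Donoho, Johnstone, Kerkyacharian and Picard [12]. Our estimators take values in $\Theta$, so their loss is bounded. By (8), it suffices to show that the loss is $\lesssim\rho_j(\hat u)$ when $Y\in B_\theta$ and $\xi\in B_0$. Nearest points below are chosen measurably.

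If $p>p^*$, let $\hat\theta$ be a point of $\Theta$ nearest to $Y$ in the maximum norm. Then $\max|\hat\theta_R-\theta_R|\le2K\sqrt\ell$. By Lemma 2, the loss is $\lesssim(\varepsilon\sqrt\ell)^\gamma=\varphi_1$.

If $p=p^*$, let

$$\mathcal K=\{R:\ |Y_R|>(K+1)\sqrt\ell\ \text{ or }\ T_R^0(Y)>(C_1+1)\ell\},$$

and let $\hat\theta$ be a point of $\Theta$ nearest to $Y1_{\mathcal K}$ in the norm $\|\cdot\|_*$. Then

$$\|\hat\theta-\theta\|_*\le2\|\theta1_{\mathcal K^c}\|_*+2\|\xi1_{\mathcal K}\|_*.$$

For $R\notin\mathcal K$ we have $\theta_R^2\lesssim\ell$ and $(Wv)_R\lesssim\ell$, because $Y\in B_\theta$. By (7), $\theta^21_{\mathcal K^c}\lesssim v$. Lemma 1 therefore gives $\|\theta1_{\mathcal K^c}\|_*^2\lesssim\ell$.

For the noise term we use the fact that a small family of rectangles has only logarithmic overlap (compare Wojtaszczyk [20]). Take $\Delta=\min\{J+1,\lceil\log_2(2+|\mathcal K|)\rceil\}$. Either $W^\Delta=0$ or $2^{-\Delta}|\mathcal K|\le1$. By (9) applied to $\xi$,

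$$(W(\xi^21_{\mathcal K}))_R\le(N^\Delta\xi^2)_R+K^2\ell\lesssim\Delta^{j-1}+\ell.$$

By Lemma 1, the same bound holds for $\|\xi1_{\mathcal K}\|_*^2$.

It remains to count $\mathcal K$. By (9) applied to $\eta$, every $R\in\mathcal K$ has $|h_R|>\sqrt\ell$ or $(W(\kappa(Y)-\kappa(\eta)))_R>\ell$. On level $n$, the latter vector has norm at most $2D_n\sqrt\ell\,\|h_n\|$. Hence $|\mathcal K|\lesssim D^2\hat u$. Since $(\log\ell)^{j-1}\lesssim\ell$, we conclude that

$$\|\hat\theta-\theta\|_*^2\lesssim\ell+\min\{\ell,\log(2+\hat u)\}^{j-1}.$$

By Lemma 2, the loss is $\lesssim\rho_j(\hat u)$. This completes the proof of the proposition, and hence of (4) and (i).

*3.5. The lower bound.* We again allow every $p\ge1$. Suppose that $(\tilde f,\tilde\rho)$ has the coverage required in (ii), and that $\sup_{\Sigma(\mathcal S)}\mathbb P_f(\tilde\rho>x)\le\alpha$. We must show that $x\gtrsim z_\varepsilon$. Put $u=\log(1/\alpha)$.

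Consider a prior $\pi$ on a single effect $A\in\mathcal T$, with all other effects zero. Let $\Lambda$ be the likelihood ratio of the resulting mixture with respect to $f=0$. Suppose that

$$\pi(\|f\|_{m,q}>L)\le\tfrac1{20},\qquad \mathbb P_\pi(\|\tilde f-f\|_p\ge a)\ge\tfrac12,\tag{17}$$

and that either $A\in\mathcal S$ or $\mathbb E_0\Lambda^2\le e^{u/10}$. Then

$$\mathbb P_\pi(\tilde\rho>x,\ \|f\|_{m,q}\le L)\le\alpha^{9/20}<0.36.$$

This is immediate in the first case. In the second it follows from Cauchy–Schwarz, since $0\in\Sigma(\mathcal S)$. As $0.05+0.05+0.36<1/2$, the event $a\le\|\tilde f-f\|_p\le\tilde\rho\le x$ has positive probability. Thus $x\ge a$.

We first use Gaussian priors. Take $0\le k\le n$, $0<\sigma\le1/2$ and $R_0\in\mathcal D_{n-k}$, and write $\delta=|R_0|=2^{k-n}$. Let $\theta_R$ be independent $N(0,\sigma^2)$ for the $2^kD_k$ rectangles of $\mathcal D_n$ inside $R_0$, and zero otherwise. Each point of $R_0$ lies in $D_k$ of these rectangles, so

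$$\mathbb E_\pi\|f\|_{m,q}\lesssim\sigma\varepsilon2^{n\nu/2}D_k^{1/2}\delta^{1/q},\qquad \mathbb E_0\Lambda^2=(1-\sigma^4)^{-2^kD_k/2}\le\exp(\sigma^42^kD_k).$$

Given the data, $f$ minus its posterior mean is a Gaussian function $g$ of the same form, with $\sigma^2/(1+\sigma^2)$ in place of $\sigma^2$. By (2),

$$\mathbb E\|g\|_p^p\asymp(\sigma\varepsilon2^{n/2}D_k^{1/2})^p\,\delta\qquad(p>1).$$

The lower estimate extends to $p=1$, because $\mathbb E\|g\|_2^2\le(\mathbb E\|g\|_1)^{2/3}(\mathbb E\|g\|_4^4)^{1/3}$. The median of a norm of a centered Gaussian vector is comparable to its $p$th moment root, with constants depending only on $p$ [15]. By Anderson's lemma, the second condition in (17) holds with $a\asymp\sigma\varepsilon2^{n/2}D_k^{1/2}\delta^{1/p}$.

We may always multiply $\sigma$ by a small constant. It therefore suffices to have $\sigma\le1$ and

$$\delta^{\nu/2-1/q}\asymp\sigma\varepsilon2^{k\nu/2}D_k^{1/2},\tag{18}$$

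together with $\sigma^42^kD_k\lesssim u$ if $A\notin\mathcal S$. Under these conditions,

$$x\gtrsim(\sigma^2\varepsilon^2D_k)^{m/\nu}\,\delta^{1/p-1/p^*}.\tag{19}$$

Since $\nu/2>1/q$, we can meet (18) by a choice of $n\ge k$ whenever its right side is bounded.

Take $A\in\mathcal S$ with $|A|=s$, and let $\sigma=1$, $n=k$ and $2^k\asymp(\varepsilon^2\ell^{s-1})^{-1/\nu}$. Then (19) gives

$$x\gtrsim(\varepsilon^2\ell^{s-1})^{m/\nu}.\tag{20}$$

Now let $p<p^*$ and $|A|=t$. Put $\tau=\min(1,\varepsilon^2u/\varphi_t^2)$ and $\mu=(\varepsilon^2\ell^{t-1})^{-1/\nu}$, so that $\tau\mu\ell^{t-1}\le u$. By (20) we may assume $\varphi_t\tau^\zeta\ge\varphi_1$. Then $\tau$ is at least a negative power of $\ell$, and $D_k\asymp\ell^{t-1}$ in both of the following choices.

- Take $n=k$, $\sigma^2=\tau^{\nu/(4m+1)}$ and $2^k\asymp\mu\tau^{-1/(4m+1)}$. This weak signal, spread over the whole cube, gives $x\gtrsim\varphi_t\tau^{m/(4m+1)}$.
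- Take $\sigma=1$, $2^k\asymp\mu\tau$ and $\delta\asymp\tau^{p^*/(p^*-2)}$. This signal, at the noise level on a small rectangle, gives $x\gtrsim\varphi_t\tau^{(p^*-p)/(p(p^*-2))}$.

In both cases (18) holds and $\sigma^42^kD_k\asymp\tau\mu\ell^{t-1}\le u$. With (20), this proves $x\gtrsim z_\varepsilon$ for $p<p^*$.

For $p=p^*$, take $|A|=t$, $\sigma=1$ and $k=\lfloor c_0\min(\ell,\log(2+u))\rfloor$, with $c_0$ small. Then $2^kD_k\lesssim u$, the right side of (18) is bounded, and $D_k\asymp(k+1)^{t-1}$. The power of $\delta$ in (19) is zero, so

$$x\gtrsim[\varepsilon^2\min(\ell,\log(2+u))^{t-1}]^{m/\nu}.\tag{21}$$

Finally, let $p\ge p^*$, and take a nonempty $A\in\mathcal S$. Choose $n$ with $2^{n(\nu/2-1/q)}\asymp(\varepsilon\sqrt\ell)^{-1}$, so that $n\asymp\ell$. Let $\pi$ be uniform on the $2^n$ functions $c_0\varepsilon\sqrt\ell\,\psi_R$, where $R$ runs through one shape in $\mathcal D_n$. For small $c_0$ these belong to $\Sigma(\mathcal S)$. Their pairwise Kullback–Leibler divergences equal $c_0^2\ell$. By (2), their pairwise $L_p$ distances are of order

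$$\varepsilon\sqrt\ell\,2^{n(1/2-1/p)}\asymp(\varepsilon\sqrt\ell)^\gamma=\varphi_1,$$

where we used $\gamma=2m/\nu$ at $p=p^*$. For small $c_0$, Fano's inequality gives (17) with $a\asymp\varphi_1$. Hence $x\gtrsim\varphi_1$. This settles $p>p^*$, and together with (20) and (21) it settles $p=p^*$. The theorem is proved. ∎
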